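\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\proj}{proj}
\allowdisplaybreaks

\begin{document}
\title{Model-Free 2DOF PI Design for Noisy LTI Systems:\\
Sample Complexity Additive in Settling Time and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long an unknown noisy linear plant must be observed in order to design a two-degree-of-freedom (2DOF) PI controller for it. The model-free method of Kiyota and Sato finds an $\epsilon$-stationary PI gain from $\tilde O(\epsilon^{-7})$ rollouts, and this guarantee holds only above an error floor caused by the feedforward. We give a method with no floor. It needs a stabilizing initial gain, adds a multisine of fixed spectral density to the input, and records one trajectory in continuous time. Consider a plant with $m$ inputs and $p\le m$ outputs, and a set of gains whose closed loops have time constants at most $\tau$ and obey a fixed bound on peak gain and bandwidth, both bounds being known. With probability $1-\delta$, a record of length
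$O((mp+\log(1/\delta))/\epsilon^{2})+\tilde O(m\tau)$
gives the cost gradient to accuracy $\epsilon$ at all these gains at once. If the set contains the initial sublevel set, the same record gives an $\epsilon$-stationary gain. The bound does not involve the order of the plant, and the initial feedforward error enters only through a logarithm. We also prove a worst-case lower bound $\Omega((p^2+\log(1/\delta))/\epsilon^2+\tau)$ for experiments with arbitrary causal inputs and prescribed run lengths.
\end{abstract}

\section{Introduction}
Holding the output of a plant at a prescribed value is one of the most common tasks in control engineering. The usual solution is a 2DOF PI controller, in which a constant feedforward supplies the steady-state input and PI feedback corrects the rest. Without a model, both parts must be designed from experiments, and time on the plant is the main cost.

Kiyota and Sato \cite{KS} analyzed this cost for linear time-invariant (LTI) plants with Gaussian process and measurement noise. Their main result \cite[Theorem~2]{KS} estimates the cost gradient at one gain from $\tilde O(\epsilon^{-5})$ rollouts. Its error bound is $O(\epsilon)$ plus a residual, due to the feedforward estimate, that does not vanish with $\epsilon$. Projected gradient descent then takes $\tilde O(\epsilon^{-7})$ rollouts, for $\epsilon$ above this floor. Their model-based benchmark has rate $\tilde O(\epsilon^{-2})$, conditionally on an assumed rate for identifying the noise covariances. They leave a better model-free rate as future work.

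For noise-free output feedback, policy gradient methods are analyzed in \cite{TS,Zhang}, and \cite[Theorem~1]{Zhang} reaches an $\epsilon$-stationary point with $\tilde O(\epsilon^{-4})$ rollouts. For general policy optimization, the rate $\epsilon^{-3}$ is optimal in a black-box model \cite{Paczolay}. A rollout has to last several closed-loop time constants, so rollout bounds give an experiment time equal to the settling time \emph{multiplied} by a power of $1/\epsilon$. Identification bounds have a similar form, since they grow with the number of lags or frequencies estimated \cite{OO,Tsiamis}. For unstructured LQG design, Lee et al.\ \cite{Lee} prove lower bounds that are asymptotically tight after a plant-dependent burn-in. In regression, mixing can be confined to a burn-in time \cite{ZT}, but the leading term still grows with the size of the model class. We know of no bound for noisy output feedback tuning whose leading term is free of both the order and the settling time.

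This paper proves such a bound. It assumes a stabilizing initial gain, a probing input, a continuous-time record, and known size bounds (Assumption~\ref{as:size}). The parameter $\gamma$ there controls peak gain and bandwidth, and $\tau$ controls the time constants. For fixed $\gamma$ the contributions are as follows.
\begin{itemize}
\item An equilibrium input is estimated to any accuracy $\epsilon$ in time $O((p+\log(1/\delta))/\epsilon^2)+\tilde O(\tau)$, with no signal-to-noise condition (Theorem~\ref{th:ff}).
\item One trajectory of length $O((mp+\log(1/\delta))/\epsilon^2)+\tilde O(m\tau)$ gives the gradient to accuracy $\epsilon$ uniformly over the gains considered (Theorem~\ref{th:main}). This is the main result. If those gains include the initial sublevel set, an $O(\epsilon)$-stationary gain follows with no further data (Theorem~\ref{th:stat}).
\item Any experiment with prescribed run lengths needs time $\Omega((p^2+\log(1/\delta))/\epsilon^2+\tau)$ in the worst case (Theorem~\ref{th:low}). The accuracy term is therefore optimal up to a constant when $m=O(p)$. The settling term is optimal up to a factor $m$ and logarithms.
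\end{itemize}

Several ingredients are classical. Iterative feedback tuning obtains unbiased gradients by multiplying data from independent experiments \cite{IFT}, and \cite{Kammer} computes gradients from closed-loop spectra. Odd multisines, and the small bias of ratios under circular Gaussian noise, are standard in frequency-domain identification \cite{PS}. The bias of a closed-loop response predicted for a new gain is studied in \cite{Steinert}. Our spectral estimate uses a flat-top lag window \cite{PR}. That a smooth functional can be estimated faster than its argument is well known in statistics; see \cite{KZ}. Our contribution is an experiment and an analysis that combine these ideas into the additive bound, together with the lower bound.

Section~\ref{sec:pre} describes the closed loop and Section~\ref{sec:prob} states the problems. Section~\ref{sec:meth} gives the method and its guarantees. Section~\ref{sec:comp} contains the lower bounds and the comparison with model-based design, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

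{\it Notation}: $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\Fr$ are the Euclidean, spectral and Frobenius norms. The Frobenius norm of a tuple of matrices is taken over all its entries. A star denotes the conjugate transpose, $\ii=\sqrt{-1}$, and $\proj_\Omega$ is the Frobenius projection onto $\Omega$. The symbol $\tilde O$ hides logarithms, including those of $1/\epsilon$, $1/\delta$ and the size of the initial transient.

\section{Preliminaries}\label{sec:pre}
The plant and the controller are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+Bu+w, & y&=Cx+v, & x(0)&\sim\mathcal D,\\
u&=K_Pe+K_Iz+u_0+d, & e&=y^\star-y, & \dot z&=e,\quad z(0)=0,
\end{aligned}
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $p\le m$. Here $u_0$ is a constant feedforward and $d$ is a probing signal used only in the experiment. The noises are $w=W^{1/2}\xi_1$ and $v=-V^{1/2}\xi_2$, where $W\succeq O$, $V\succ O$, and $\xi=(\xi_1,\xi_2)$ is standard Gaussian white noise independent of $x(0)$. The equations are read in the It\^o sense. The recorded data are the path of $z$.

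For $K=(K_P\ K_I)$ put
\[
\bar A_K=\begin{pmatrix}A-BK_PC&BK_I\\-C&O\end{pmatrix},\qquad
\bar B=\begin{pmatrix}B\\O\end{pmatrix},\qquad
\bar N_K=\begin{pmatrix}W^{1/2}&BK_PV^{1/2}\\O&V^{1/2}\end{pmatrix},
\]
and let $\mathcal S$ be the set of $K$ for which $\bar A_K$ is Hurwitz. We work with the signal $r=e+z$. It determines both controller inputs through
\[
\begin{pmatrix}e\\z\end{pmatrix}=\Lambda(s)r,\qquad
\Lambda(s)=\frac1{s+1}\begin{pmatrix}sI\\I\end{pmatrix}.
\]
The transfer functions from $d$ and from $\xi$ to $r$ are
\[
G_K(s)=(-C\ \ I)(sI-\bar A_K)^{-1}\bar B,\qquad
H_K(s)=(-C\ \ I)(sI-\bar A_K)^{-1}\bar N_K+(O\ \ V^{1/2}).
\]

Fix $K^0\in\mathcal S$ and write $G=G_{K^0}$, $H=H_{K^0}$ and $\Phi(\omega)=H(\ii\omega)H(-\ii\omega)^\top$. Without noise and probing, the loop with gain $K^0$ has a unique equilibrium $(\bar x,\bar z)$. The vector
\begin{equation}\label{eq:ubar}
\bar u=u_0+K_I^0\bar z
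\end{equation}
is an \emph{equilibrium input}: $A\bar x+B\bar u=0$ and $C\bar x=y^\star$. By linearity,
\begin{equation}\label{eq:r}
r=\bar z+r_{\rm free}+Gd+H\xi,\qquad
r_{\rm free}(t)=(-C\ \ I)\exp(\bar A_{K^0}t)\begin{pmatrix}x(0)-\bar x\\-\bar z\end{pmatrix},
\end{equation}
where $Gd$ and $H\xi$ are responses from rest.

\section{Problem Formulation}\label{sec:prob}
\begin{assumption}\label{as:unknown}
The order $n$ and $A,B,C,W,V,\mathcal D$ are unknown. A gain $K^0\in\mathcal S$ and an arbitrary feedforward $u_0$ are given.
\end{assumption}

The next assumption names the quantities on which our bounds depend.

\begin{assumption}\label{as:size}
The set $\mathcal K\subset\mathcal S$ contains $K^0$, and numbers $\gamma,\tau,M\ge2$ are known such that, for all $K\in\mathcal K$:
\begin{enumerate}
\item $\|K\|_2$, $\|V\|_2$ and the spectral norms of the cost weights $Q_1,Q_2$ below are at most $\gamma$;
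\item on $\mathcal U=\{s:\re s\ge-1/\tau\}\cup\{s:|s|\ge\gamma\}$, both $\|G_K(s)\|_2$ and $\|H(s)-H(\infty)\|_2$ are at most $\gamma/(1+|s|)$;
\item $\EE\int_0^\infty e^{2t/\tau}\|r_{\rm free}(t)\|^2dt\le M^2$.
\end{enumerate}
\end{assumption}

\begin{remark}
Such numbers exist whenever $\mathcal K$ is compact and $\mathcal D$ has a finite second moment. Choose $\tau$ so that all eigenvalues of all $\bar A_K$ have real part at most $-2/\tau$, and then take $\gamma$ and $M$ large. This covers the compact sublevel sets used in \cite{KS}, whose parameter choices also depend on plant constants. The algorithms do not need to know $\mathcal K$. The feedforward $u_0$ affects only $M$. For a dominant resonance $\gamma$ grows with $\tau$, so statements about the dependence on $n$ and $\tau$ always refer to fixed $\gamma$.
\end{remark}

\subsection{Feedforward Design}
\begin{problem}\label{pr:ff}
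Find $\hat u_0$ within distance $\epsilon$ of an equilibrium input.
\end{problem}
For $m=p$ the equilibrium input is unique.

\subsection{PI Gain Tuning}
Let $Q_1,Q_2\succeq O$ be given. For $K\in\mathcal S$ the stationary cost is
\[
f(K)=\tr\bigl(\operatorname{diag}(C^\top Q_1C,Q_2)X\bigr),\qquad
\bar A_KX+X\bar A_K^\top+\bar N_K\bar N_K^\top=O.
\]
This is the cost of \cite{KS} without its constant term $\tr(Q_1V)$. Let $\Omega\ni K^0$ be a given compact convex set. As in \cite{TS,KS}, a gain $K\in\Omega\cap\mathcal S$ is \emph{$\epsilon$-stationary} for a step size $\eta$ if $\|\proj_\Omega(K-\eta\nabla f(K))-K\|_\Fr\le\eta\epsilon$.
\begin{problem}\label{pr:pi}
Estimate $\nabla f$ on $\mathcal K$, and find an $\epsilon$-stationary gain.
\end{problem}
Sample complexity means the total duration of the experiments.

\section{Proposed Method}\label{sec:meth}
In this section Assumptions~\ref{as:unknown} and~\ref{as:size} hold, $\epsilon,\delta\in(0,1)$, and
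\[
\ell=\log\frac{\tau mM}{\epsilon\delta},\qquad \kappa_1=\gamma^{c_1},
\]
where $c_1$ is a sufficiently large absolute constant.

\subsection{Feedforward Design}
Equation \eqref{eq:ubar} expresses the familiar fact that the integrator makes up the missing feedforward. Algorithm~\ref{al:ff} averages out the noise. Here and below, $r\,dt$ means $dz+z\,dt$.

\begin{algorithm}[H]
\caption{Estimating an equilibrium input}\label{al:ff}
\begin{algorithmic}[1]
\REQUIRE $K^0,u_0,t_1,t_2$.
\STATE Run \eqref{eq:plant} with gain $K^0$ and $d=0$ until time $t_1+t_2$.
\RETURN $\hat u_0=u_0+K_I^0\,t_2^{-1}\int_{t_1}^{t_1+t_2}r\,dt$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ff}
If $t_1\ge\tau\log(M/\delta)$ and $t_2\ge\kappa_1(p+\log(1/\delta))/\epsilon^2$, then $\|\hat u_0-\bar u\|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:ff}.\end{proof}

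\subsection{PI Gain Tuning}
We first express the cost of every stabilizing gain through quantities that can be measured under $K^0$. Let $\Delta=K-K^0$, $\Lambda=\Lambda(\ii\omega)$ and $Q=(\omega^2Q_1+Q_2)/(1+\omega^2)$. For a triple $Y=(G_1,G_2,P)$ with $G_j\in\mathbb C^{p\times m}$ and Hermitian $P\in\mathbb C^{p\times p}$, put $F_j=(I-G_j\Delta\Lambda)^{-1}-I$ and
\begin{equation}\label{eq:J}
J_\omega(K;Y)=\tr[QF_1PF_2^*]+2\tr\bigl[F_1\bigl(PQ-(I+G_1K^0\Lambda)VQ_1\bigr)\bigr].
\end{equation}
The true triple is $Y(\omega)=(G(\ii\omega),G(\ii\omega),\Phi(\omega))$.

\begin{lemma}\label{le:id}
For every $K\in\mathcal S$,
\[
f(K)-f(K^0)=\frac1{2\pi}\int_{-\infty}^\infty\re J_\omega(K;Y(\omega))\,d\omega .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:cost}.\end{proof}

To discretize the integral, choose a cutoff $\omega_c$ and a period $L\ge\omega_c$. Divide the odd harmonics $\omega_k=2\pi(2k-1)/L$, $k\ge1$, into consecutive bins $\mathcal I_1,\dots,\mathcal I_D$, starting from $\omega_1$. A bin with lowest frequency $\lambda_b$ contains
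\[
n_b=1+2\lfloor\lambda_b^2/(8\gamma^2)\rfloor
\]
harmonics, and new bins are opened as long as $\lambda_b\le\omega_c$. Let $\nu_b$ be the middle frequency of $\mathcal I_b$ and let $\mu_b=4n_b/L$ be its weight. The probe is built from
\[
\tilde d(t)=\sum_{b=1}^D d_b\,e^{\ii\nu_bt},\qquad |d_b|^2=m\mu_b,
\]
with arbitrary fixed phases. A \emph{period} is an interval between consecutive multiples of $L$. Its \emph{coefficient} at $\omega$ is $L^{-1/2}\int e^{-\ii\omega t}r\,dt$, taken over that interval.

\begin{algorithm}[H]
\caption{Gradient estimation from one trajectory}\label{al:grad}
\begin{algorithmic}[1]
\REQUIRE $K^0,u_0,\gamma,\omega_c,L$ and an integer $R$. The controller keeps $K^0,u_0$ throughout, and the plant is never reset.
\FOR{$j=1,2$ and $l=1,\dots,m$}
\STATE Apply $\re\tilde d$ to input channel $l$ for a run of $R+1$ periods. Then apply $\im\tilde d$ for another such run. Discard the first period of each run, and call the remaining coefficients $a'_q$ and $a''_q$, $q=1,\dots,R$.
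\STATE For each $b$, set column $l$ of $\hat G_b^j$ to $(R\sqrt L\,d_b)^{-1}\sum_{q=1}^R\bigl(a'_q(\nu_b)+\ii a''_q(\nu_b)\bigr)$.
\ENDFOR
\STATE Apply $d=0$ for a run of $mR+3$ periods. Discard the first, and call the remaining coefficients $a_0,\dots,a_{mR+1}$.
\STATE Let $\hat P_b$ be the Hermitian part of
$(n_bmR)^{-1}\sum_{\omega\in\mathcal I_b}\sum_{q=1}^{mR}\bigl(a_{q-1}(\omega)+a_q(\omega)+a_{q+1}(\omega)\bigr)a_q(\omega)^*$.
\STATE Obtain $V$ as the quadratic variation of $z$ on $[0,1]$.
\RETURN the function $\hat f(K)=\sum_b\mu_b\re J_{\nu_b}(K;\hat Y_b)$, where $\hat Y_b=(\hat G_b^1,\hat G_b^2,\hat P_b)$.
\end{algorithmic}
\end{algorithm}

The function $\hat f$ is rational and explicit, so $\nabla\hat f$ is computed without further experiments.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:par}
\omega_c\ge\frac{\kappa_1\sqrt p}{\epsilon},\qquad
L\ge\kappa_1(\omega_c+\tau\ell),\qquad
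mR\ge\kappa_1\Bigl(m+\log\frac L\delta+\frac{mp+\log(1/\delta)}{L\epsilon^2}\Bigr).
\end{equation}
Then, with probability at least $1-\delta$, $\hat f$ is defined near every point of $\mathcal K$ and
\begin{equation}\label{eq:main}
\sup_{K\in\mathcal K}\|\nabla\hat f(K)-\nabla f(K)\|_\Fr\le\epsilon .
\end{equation}
For the smallest parameters allowed by \eqref{eq:par}, the experiment has duration
\begin{equation}\label{eq:T}
T\le\gamma^{c_2}\Bigl(\frac{mp+\log(1/\delta)}{\epsilon^2}+\tau\ell(m+\ell)\Bigr),
\end{equation}
where $c_2$ is an absolute constant.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

The offset $\bar z$ caused by a wrong feedforward has zero coefficient at every $\omega_k$, which removes the floor. The additive form has a different cause. If $\tau$ is of order $\epsilon^{-2}$, then $R$ is only logarithmic and the individual estimates $\hat G_b^j$ are far from $\epsilon$-accurate. However, pairing a real and an imaginary run makes the law of their errors invariant under complex rotation. Moreover, $J_\omega$ is holomorphic in $G_1$ and antiholomorphic in $G_2$. With independent estimates in these two arguments, the mean value property cancels the bias at every order. The remaining fluctuations average out across frequencies.

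\begin{remark}
Our experiment differs from the model-free one in \cite{KS}, which perturbs the gain and keeps only a terminal sample. We add a probe and keep the whole trajectory, as the model-based benchmark of \cite{KS} does. The bandwidth and total power of the probe grow like $1/\epsilon$, but its spectral density stays fixed, like that of the noise $K_Pv$ already present in the input. Averaged over the channels, it adds $\frac12\sum_b\mu_b\|G(\ii\nu_b)\|_\Fr^2\le\gamma^{O(1)}p$ to the steady-state mean square of $(Cx-y^\star,z)$, for all $\epsilon$ and $\tau$; see \eqref{eq:bins}.
\end{remark}

For Problem~\ref{pr:pi} we apply the projected gradient method of \cite{TS} to $\hat f$.

\begin{algorithm}[H]
\caption{Projected gradient method on the recorded data}\label{al:pg}
\begin{algorithmic}[1]
\REQUIRE $K^0,\hat f,\eta,\epsilon$.
\FOR{$i=0,1,\dots$}
\STATE $K^{i+1}=\proj_\Omega(K^i-\eta\nabla\hat f(K^i))$.
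\STATE If $\|K^{i+1}-K^i\|_\Fr\le2\eta\epsilon$, return $K^i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:stat}
Suppose that $\mathcal K\supset\{K\in\Omega\cap\mathcal S:f(K)\le f(K^0)\}$ and $0<\eta\le1/(\kappa_1\sqrt p)$. On the event \eqref{eq:main}, every iterate of Algorithm~\ref{al:pg} is stabilizing, and a $3\epsilon$-stationary gain is returned within $1+f(K^0)/(\eta\epsilon^2)$ iterations.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:stat}.\end{proof}

Thus, under these hypotheses, Problems~\ref{pr:ff} and~\ref{pr:pi} are both solved in time of order \eqref{eq:T}.

\section{Lower Bounds and Comparison with Model-Based Methods}\label{sec:comp}
An \emph{experiment of duration $T$} consists of runs of prescribed lengths with sum $T$, each started from a fresh $x(0)\sim\mathcal D$. The input may be any randomized causal function of earlier measurements, of any size. We require only that the loop be well posed: given the map from $u$ to $y$, the data are a measurable function of the randomization and of the outputs that $u=0$ would have produced. This covers fixed-horizon rollouts, identification experiments and Algorithm~\ref{al:grad}.

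Let $\mathcal P(\tau)$ be the class of problems with $m$ inputs and $p$ outputs that satisfy Assumption~\ref{as:size} with $\mathcal K=\Omega$ and parameters $(\gamma_0,\tau,2)$. Here $\gamma_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{th:low}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $m\ge p\ge1$, $\tau\ge10$, $0<\epsilon\le\epsilon_0$, $0<\delta\le1/8$ and $0<\eta\le1$. Suppose that a method uses an experiment of duration $T$ and, on every problem in $\mathcal P(\tau)$, returns an $\epsilon$-stationary gain with probability at least $1-\delta$. Then
\[
T\ge c\Bigl(\frac{p^2+\log(1/\delta)}{\epsilon^2}+\tau\Bigr).
\]
The same bound holds for estimating the single gradient $\nabla f(K^0)$ within $\epsilon$.
\end{theorem}

A model-based design that first recovers the noise spectrum uniformly to accuracy $\epsilon$ must pay the product of $\tau$ and $\epsilon^{-2}$. One frequency already forces this.

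\begin{proposition}\label{pr:id}
Let $m=p=1$, with $\tau,\epsilon,\delta$ as in Theorem~\ref{th:low}. Estimating $\Phi(0)$ within $\epsilon$, with probability at least $1-\delta$ on all of $\mathcal P(\tau)$, requires $T\ge c\,\tau\epsilon^{-2}\log(1/\delta)$.
\end{proposition}
\begin{proof}[Proof of Theorem~\ref{th:low} and Proposition~\ref{pr:id}]See Appendix~\ref{ap:low}.\end{proof}

For example, if $\tau=\epsilon^{-2}$, tuning takes time $\tilde O(\epsilon^{-2})$, while this identification task takes $\Omega(\epsilon^{-4})$. The proposition does not rule out other ways of using a model. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Data needed for an $\epsilon$-stationary PI gain}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Sample complexity & Main conditions\\
\midrule
Model-free \cite{KS} & $\tilde O(\epsilon^{-7})$ rollouts & $\epsilon$ above a floor; constants depend on $n$\\
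Model-based \cite{KS} & $\tilde O(\epsilon^{-2})$ samples & assumed identification rate; plant-dependent constants\\
Theorems~\ref{th:main} and~\ref{th:stat} & $O((mp+\log\frac1\delta)/\epsilon^2)+\tilde O(m\tau)$ & probing input; constants depend only on $\gamma$\\
Theorem~\ref{th:low} & $\Omega((p^2+\log\frac1\delta)/\epsilon^2+\tau)$ & any causal input; prescribed run lengths\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
Given a stabilizing gain, a probing input and a fixed bound on peak gain and bandwidth, a 2DOF PI controller can be designed from a record whose length is the sum of an accuracy term and a settling term. Neither term depends on the order, and both are necessary. The upper and lower bounds still differ by a factor of at most $m/p$ in the first term and $\ell(m+\ell)$ in the second. We have not optimized the power of $\gamma$ or tested the method numerically. Sampled measurements, probes of bounded total power and adaptation to unknown $\gamma$ and $\tau$ remain to be treated.

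\appendix
We write $c$ for positive absolute constants and $\kappa$ for quantities of the form $\gamma^c$. Both may change from line to line, and neither depends on $c_1$. Since $\gamma\ge2$, $\kappa$ absorbs absolute constants. We use two standard inequalities \cite[Theorems~5.2.2 and~6.2.1]{Ver}. Let $X$ be a centered real Gaussian vector with covariance at most $\sigma^2I$, let $F$ be $1$-Lipschitz, and let $S$ be a square matrix. For $x>0$, each of
\begin{align}
|F(X)-\EE F(X)|&\le c\sigma\sqrt x,\label{eq:gc}\\
|X^\top SX-\EE X^\top SX|&\le c\sigma^2(\|S\|_\Fr\sqrt x+\|S\|_2\,x)\label{eq:hw}
\end{align}
holds with probability at least $1-2e^{-x}$. Since $\|H(\ii\omega)\|_2\le\kappa$, Plancherel's theorem gives
\begin{equation}\label{eq:cov}
\operatorname{Var}\int\varphi^\top(H\xi)\,dt\le\kappa\int\|\varphi\|^2dt
\end{equation}
for deterministic real $\varphi$, whether $H\xi$ starts from rest or is stationary.

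\subsection{Proof of Theorem~\ref{th:ff}}\label{ap:ff}
By \eqref{eq:ubar} and \eqref{eq:r}, $\hat u_0-\bar u$ is $K_I^0$ times the time average of $r_{\rm free}+H\xi$. The average of $H\xi$ is centered Gaussian with covariance at most $\kappa I/t_2$, by \eqref{eq:cov}. The average of $r_{\rm free}$ has second moment at most $M^2e^{-2t_1/\tau}/t_2\le\delta^2/t_2$, by Cauchy--Schwarz. By \eqref{eq:gc} and Markov's inequality, $\|\hat u_0-\bar u\|\le\kappa\sqrt{(p+\log(1/\delta))/t_2}\le\epsilon$ with probability at least $1-\delta$. \qed

\subsection{Properties of the cost function}\label{ap:cost}
\begin{proof}[Proof of Lemma~\ref{le:id}]
The loop with gain $K$ is the loop with gain $K^0$ and the extra input $\Delta\Lambda r$. Hence $G_K=G+G\Delta\Lambda G_K$ and $H_K=H+G\Delta\Lambda H_K$, so that
\begin{equation}\label{eq:U}
U:=(I-G\Delta\Lambda)^{-1}=I+G_K\Delta\Lambda,\qquad G_K=UG,\qquad H_K=UH.
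\end{equation}
Let $G_{\rm o}=C(sI-A)^{-1}B$. The transfer function from $-v$ to $e$ is $S_K=(I+G_{\rm o}(K_P+K_I/s))^{-1}$, and that from $d$ to $e$ is $-S_KG_{\rm o}=\frac s{s+1}G_K$. Therefore $S_K=I+G_KK\Lambda$. Since $e=\frac s{s+1}r$, the last identity in \eqref{eq:U} also gives $S_K=US_{K^0}$.

Under $K$, the spectra of $e$ and $z$ are $U\Phi U^*$ multiplied by $\omega^2/(1+\omega^2)$ and $1/(1+\omega^2)$, respectively. The spectrum of $y^\star-Cx=e+v$ is that of $e$ plus $V-S_KV-VS_K^*$. Thus
\[
f(K)=\frac1{2\pi}\int\bigl(\tr[QU\Phi U^*]-2\re\tr[Q_1US_{K^0}V]+\tr[Q_1V]\bigr)d\omega .
\]
Subtracting the same formula at $K^0$, where $U=I$, gives the claim.
\end{proof}

Let $\mathcal T=\mathcal K\times\{E\in\mathbb R^{m\times2p}:\|E\|_\Fr\le1\}$. For $\theta=(K,E)$ put $|\theta|=\|K\|_2+\|E\|_\Fr$, and let $\psi_\omega(\theta;Y)$ be the derivative of $\re J_\omega(\cdot\,;Y)$ at $K$ in the direction $E$. Call $Y$ \emph{admissible at $\omega$} if each component is within
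\[
\rho(\omega)=\frac1{12\gamma^3(1+|\omega|)}
\]
of the corresponding component of $Y(\omega)$ in spectral norm.

\begin{lemma}\label{le:reg}
Let $\theta=(K,E)$ and $\theta'$ belong to $\mathcal T$.
\begin{enumerate}
\item[(a)] If $Y,Y'$ are admissible at a real $\omega$, then the inverses in \eqref{eq:J} exist and
\[
|\psi_\omega(\theta;Y)-\psi_\omega(\theta;Y')-\psi_\omega(\theta';Y)+\psi_\omega(\theta';Y')|
\le\frac{\kappa|\theta-\theta'|\,\|Y-Y'\|_\Fr}{1+|\omega|}.
\]
Taking $\theta'=(K,O)$ gives $|\psi_\omega(\theta;Y)-\psi_\omega(\theta;Y')|\le\kappa\|Y-Y'\|_\Fr/(1+|\omega|)$.
\item[(b)] The function $\phi(\omega)=\psi_\omega(\theta;Y(\omega))$ is even and rational. On the complex set $\{|\im\omega|\le1/\tau\}\cup\{|\omega|\ge\gamma\}$,
\[
|\phi(\omega)|\le\frac{\kappa\sqrt p}{(1+|\omega|)^2},\qquad \|\Phi(\omega)-V\|_2\le\frac{\kappa}{1+|\omega|}.
\]
\item[(c)] If $\|K'-K\|_2\le1/(2\gamma)$, then $K'\in\mathcal S$, $\|\nabla f(K')\|_\Fr\le\kappa\sqrt p$ and $|\nabla^2f(K')[E,E]|\le\kappa\|E\|_\Fr^2$. Moreover, $\langle\nabla f(K),E\rangle=\frac1{2\pi}\int\phi\,d\omega$.
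\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\Phi-V$ follows from Assumption~\ref{as:size} and $H(\infty)H(\infty)^\top=V$.

(a) On the imaginary axis $\|\Lambda\|_2=1$, and \eqref{eq:U} gives $\|U\|_2\le3\gamma^2$. For admissible $Y$,
\begin{equation}\label{eq:half}
\|U(G_j-G)\Delta\Lambda\|_2\le1/2 .
\end{equation}
So $U_j=(I-G_j\Delta\Lambda)^{-1}$ exists and has norm at most $6\gamma^2$. With $\Psi=PQ-VQ_1$,
\begin{equation}\label{eq:prod}
J_\omega=\tr[QU_1G_1\Delta\Lambda P(U_2G_2\Delta\Lambda)^*]
+2\tr[U_1G_1\Delta\Lambda(\Psi-G_1K^0\Lambda VQ_1)].
\end{equation}
All factors have spectral norm at most $\kappa$. The factors $G_1,G_2,\Psi$ have norm at most $\kappa/(1+|\omega|)$; call them small. Each product in \eqref{eq:prod} has two small factors.

Differentiation in $K$ replaces one $\Delta$ by $E$, or one $U_j$ by $U_jG_jE\Lambda U_j$. It removes no small factor. Differentiation in $Y$ along $(\dot G_1,\dot G_2,\dot P)$ replaces one of $G_j,P,\Psi,U_j$ by $\dot G_j,\dot P,\dot PQ,U_j\dot G_j\Delta\Lambda U_j$, respectively. It removes at most one small factor. The mixed derivative is therefore a sum of a bounded number of traces, each containing $E$ once, a dotted factor once, and at least one small factor.

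The gain $K$ enters these traces only through $\Delta$ and $U_j$. Both are $\kappa$-Lipschitz on $\mathcal K$ in spectral norm, since $U_j(K)-U_j(K')=U_j(K)G_j(K-K')\Lambda U_j(K')$. Bound each trace using the Frobenius norms of $E$ and of the dotted factor, and the spectral norms of the other factors. This shows that the mixed derivative changes by at most $\kappa|\theta-\theta'|\|\dot Y\|_\Fr/(1+|\omega|)$ between $\theta$ and $\theta'$. Integrate along the segment from $Y'$ to $Y$, which is admissible.

(b) Replace each adjoint $F(\ii\omega)^*$ by $F(-\ii\omega)^\top$. The directional derivative of $J_\omega(K;Y(\omega))$ becomes a rational function $\chi(\omega)$ with $\overline{\chi(\omega)}=\chi(-\omega)$ for real $\omega$. Hence $\phi(\omega)=(\chi(\omega)+\chi(-\omega))/2$. On the stated set, $\pm\ii\omega\in\mathcal U$. On $\mathcal U$ we have $|s+1|\ge(1+|s|)/3$, so $\Lambda$ and $U$ are bounded by $\kappa$, and $G$ and $\Psi$ remain small. Each term of $\chi$ has two small factors and one factor $E$, whose nuclear norm is at most $\sqrt{2p}$.

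(c) For $\re s\ge0$ we have $\|\Lambda(s)\|_2\le1$, so $\|G_K(K'-K)\Lambda\|_2\le1/2$. The identity
\[
\det(sI-\bar A_{K'})=\det(sI-\bar A_K)\det(I-G_K(K'-K)\Lambda)
\]
shows that $K'\in\mathcal S$. Also $\|G_{K'}(\ii\omega)\|_2\le2\|G_K(\ii\omega)\|_2$, so $U$ is bounded by $\kappa$ at $K'$. By the factor count above, the first and second directional derivatives of the integrand in Lemma~\ref{le:id} are at most $\kappa\sqrt p\|E\|_\Fr/(1+|\omega|)^2$ and $\kappa\|E\|_\Fr^2/(1+|\omega|)^2$. We may therefore differentiate under the integral.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}
Assume \eqref{eq:par} and put $T_0=mRL$. We use three lemmas, on quadrature, on the recorded data, and on uniformity over $\mathcal T$.

Bin $b$ spans an interval of length $4\pi(n_b-1)/L\le\lambda_b^2/L\le\lambda_b$, so it lies in $[\lambda_b,2\lambda_b]$. It is a singleton unless $\lambda_b>2\gamma$. Also $n_b\ge\max\{1,\lambda_b^2/(8\gamma^2)\}$. Comparing sums over bins with sums over harmonics gives
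\begin{equation}\label{eq:bins}
\nu_b\le2\omega_c,\qquad D\le L^2,\qquad \sum_b\mu_b\le\omega_c,\qquad
\sum_b\frac{\mu_b}{(1+\nu_b)^2}\le c,\qquad n_b\ge\frac{(1+\nu_b)^2}{\kappa}.
\end{equation}
With $x=L/\tau\ge\kappa_1\ell$ we have $\tau mML/\delta\le e^{2\ell}x$. Hence, for any given $c$ and $\kappa$, a large enough $c_1$ ensures
\begin{equation}\label{eq:tiny}
\kappa(\tau mML/\delta)^c\,e^{-L/(2\tau)}\le1 .
\end{equation}

\begin{lemma}\label{le:quad}
For $\theta=(K,E)\in\mathcal T$, $\ |\sum_b\mu_b\phi(\nu_b)-\langle\nabla f(K),E\rangle|\le\kappa\sqrt p/\omega_c$. In addition,
$\|n_b^{-1}\sum_{\omega\in\mathcal I_b}\Phi(\omega)-\Phi(\nu_b)\|_2\le\kappa\nu_b/L^2$.
\end{lemma}
\begin{proof}
We use \cite[Theorem~5.1]{TW}. Suppose a function is analytic in $|\im\omega|<a$, tends to zero uniformly there, and has $L^1$ norm at most $I_0$ on each horizontal line. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2I_0/(e^{2\pi a/h}-1)$. Take $a=1/\tau$ and $h=4\pi/L$. By Lemma~\ref{le:reg}(b),(c),
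\[
\Bigl|\frac4L\sum_{k\ge1}\phi(\omega_k)-\langle\nabla f(K),E\rangle\Bigr|\le\kappa\sqrt p\,e^{-L/(2\tau)}\le\frac1L .
\]
Harmonics outside the bins exceed $\omega_c$ and contribute at most $\kappa\sqrt p/\omega_c$.

For real $\omega\ge2\gamma$, Cauchy's estimate on the disc of radius $\omega/2$ gives $|\phi''(\omega)|\le\kappa\sqrt p/\omega^4$ and $\|\Phi''(\omega)\|_2\le\kappa/\omega^3$. Each bin is symmetric about $\nu_b$ and has length at most $\lambda_b^2/L$. So the bin average of $\phi$ differs from $\phi(\nu_b)$ by at most $\kappa\sqrt p/L^2$, and these errors have weighted sum at most $\kappa\sqrt p\,\omega_c/L^2$. The same argument gives the claim for $\Phi$.
\end{proof}

\begin{lemma}\label{le:data}
On an enlarged probability space there are triples $Y_b^\circ=(G(\ii\nu_b)+\Xi_b^1,\,G(\ii\nu_b)+\Xi_b^2,\,P_b)$ with the following properties.
\begin{enumerate}
\item[(a)] The three families $(\Xi^1_b)_b$, $(\Xi^2_b)_b$ and $(P_b)_b$ are independent. Viewed as a real vector, $(\sqrt{\mu_b}\,\Xi_b^j)_b$ is centered Gaussian with covariance at most $\kappa I/T_0$. Its law is invariant under multiplication by any $e^{\ii\vartheta}$.
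\item[(b)] For deterministic Hermitian $\Theta_b$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
\Bigl|\sum_b\mu_b\tr[\Theta_b(P_b-\EE P_b)]\Bigr|
\le\kappa\Bigl(\frac x{T_0}\sum_b\mu_b\|\Theta_b\|_\Fr^2\Bigr)^{1/2}+\frac{\kappa x}{T_0}\max_b\|\Theta_b\|_2 .
\]
\item[(c)] $\|\EE P_b-\Phi(\nu_b)\|_2\le\kappa(1+\nu_b)/L^2$.
\item[(d)] With probability at least $1-\delta/4$, $\ \sum_b\|\hat Y_b-Y_b^\circ\|_\Fr\le L^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one of the $4m+1$ runs, starting at $t_0$. Extend its probe periodically to all earlier times. Replace $\xi$ on $(-\infty,t_0)$ by a fresh independent white noise. Let $r^\circ$ be the response $Gd+H\xi$ to these signals during the run. It is a periodic steady state plus stationary noise, and the noise parts of different runs are independent copies of one process. Define $Y_b^\circ$ by the formulas of Algorithm~\ref{al:grad} with $r^\circ$ in place of $r$. By orthogonality of the harmonics, the periodic parts contribute exactly $G(\ii\nu_b)$.

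(a) The real and imaginary parts of the functions $L^{-1/2}e^{-\ii\omega_kt}$, restricted to single periods, are orthogonal and have squared norm $1/2$. By \eqref{eq:cov}, the vector of all noise coefficients has covariance at most $\kappa I$. Up to a fixed phase, a column of $\sqrt{\mu_b}\,\Xi_b^j$ is $T_0^{-1/2}R^{-1/2}\sum_q(a'_q+\ii a''_q)$, formed from noise coefficients. This gives the covariance bound. The arrays $a'$ and $a''$ are independent and have the same centered Gaussian law. So $(a'\cos\vartheta-a''\sin\vartheta,\ a'\sin\vartheta+a''\cos\vartheta)$ has the law of $(a',a'')$, which is the claimed invariance.

(b) We have
\[
\sum_b\mu_b\tr[\Theta_bP_b]=\frac4{T_0}\sum_b\sum_{\omega\in\mathcal I_b}\sum_{q=1}^{mR}\sum_{|q'-q|\le1}\re\bigl(a_q(\omega)^*\Theta_b\,a_{q'}(\omega)\bigr).
\]
The matrix of this real quadratic form is block tridiagonal. Its spectral norm is at most $12\max_b\|\Theta_b\|_2/T_0$. Its squared Frobenius norm is at most $cT_0^{-2}mR\sum_bn_b\|\Theta_b\|_\Fr^2\le cT_0^{-1}\sum_b\mu_b\|\Theta_b\|_\Fr^2$. Apply \eqref{eq:hw}.

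(c) Let $g$ and $h$ be the impulse responses of $G$ and $H-H(\infty)$. Both have $p$ rows, so Plancherel's theorem on $\re s=-1/\tau$ gives
\begin{equation}\label{eq:imp}
\int_0^\infty e^{2t/\tau}\bigl(\|g(t)\|_\Fr^2+\|h(t)\|_\Fr^2\bigr)dt\le\kappa p .
\end{equation}
The covariance of the stationary noise is $V$ times a Dirac mass, plus a function $\Gamma$. For $t>0$,
\[
\Gamma(t)=\Gamma(-t)^\top=h(t)H(\infty)^\top+\int_0^\infty h(t+s)h(s)^\top ds .
\]
By \eqref{eq:imp} and Cauchy--Schwarz, $\int_{|t|>L}\|\Gamma\|_\Fr\,dt\le\kappa p\tau e^{-L/\tau}\le L^{-2}$. For every $t$ in period $q$, the periods $q-1,q,q+1$ cover $[t-L,t+L]$. Hence $\EE[(a_{q-1}+a_q+a_{q+1})a_q^*]$ at the frequency $\omega$ differs from $\Phi(\omega)=V+\int\Gamma(t)e^{-\ii\omega t}dt$ by at most $L^{-2}$. Now use Lemma~\ref{le:quad}.

(d) By \eqref{eq:r}, during a run $r-\bar z-r^\circ$ is the sum of $r_{\rm free}$ and the responses to the changes made before $t_0$. The probes are bounded by $\sum_b|d_b|\le\sqrt{mL^3}$. By \eqref{eq:imp}, at time $t$ the change of probe contributes at most $\kappa\sqrt{mp\tau L^3}\,e^{-(t-t_0)/\tau}$. The change of noise contributes a term with second moment at most $\kappa pe^{-2(t-t_0)/\tau}$. Only times $t\ge t_0+L$ are retained. So the expected energy of $r-\bar z-r^\circ$ over all retained periods is at most
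\[
\sigma^2=\kappa m(M^2+mp\tau^2L^3)e^{-2L/\tau}.
\]
The constant $\bar z$ has zero coefficients. By Bessel's inequality, the differences between the coefficients of $r$ and $r^\circ$ have expected sum of squares at most $\sigma^2$. Each coefficient of $r^\circ$ in the last run has second moment at most $\kappa p$. Since $\sqrt L|d_b|\ge1$, Cauchy--Schwarz gives $\EE\|\hat Y_b-Y_b^\circ\|_\Fr\le\kappa(\sqrt p\,\sigma+\sigma^2)$. By \eqref{eq:tiny}, the sum over $b$ is at most $\delta/(4L^2)$. Markov's inequality proves (d).
\end{proof}

The last lemma is a standard chaining bound.

\begin{lemma}\label{le:chain}
Let $X(\theta)$ be a continuous process on $\mathcal T$ with $X(K^0,O)=0$. Suppose that for all $\theta,\theta'$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|X(\theta)-X(\theta')|\le\kappa|\theta-\theta'|\bigl(\sqrt{x/T_0}+x/T_0\bigr).
\]
Let $x_0=mp+\log(8/\delta)$. Then $\sup_{\mathcal T}|X|\le\kappa(\sqrt{x_0/T_0}+x_0/T_0)$ with probability at least $1-\delta/4$.
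\end{lemma}
\begin{proof}
The set $\mathcal T$ lies in a ball of radius $2\gamma$ in dimension $4mp$. For $j\ge1$ it contains a $4\gamma2^{-j}$-net with at most $(1+2^j)^{4mp}\le2^{8mpj}$ points. For $j=0$ take $\{(K^0,O)\}$. Link each point of level $j$ to a nearest point of level $j-1$, and apply the hypothesis with $x=8jx_0$. The total failure probability is at most $2\sum_{j\ge1}(\delta/8)^{8j}\le\delta/4$. Links at level $j$ have length at most $8\gamma2^{-j}$. Sum over the levels and use continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For a family $Y=(Y_b)$ put $Z(\theta;Y)=\sum_b\mu_b\psi_{\nu_b}(\theta;Y_b)$. Then $\langle\nabla\hat f(K),E\rangle=Z(\theta;\hat Y)$. Write $\rho_b=\rho(\nu_b)$ and
\[
Y'_b=(G(\ii\nu_b),G(\ii\nu_b),P_b),\qquad Y''_b=(G(\ii\nu_b),G(\ii\nu_b),\EE P_b).
\]
We pass from $\hat Y$ through $Y^\circ$, $Y'$ and $Y''$ to the true gradient.

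\emph{Step 1: admissibility and transients.}
For unit vectors $\mathbf u,\mathbf v$, the variable $\re(\mathbf u^*\Xi_b^j\mathbf v)$ is centered Gaussian with variance at most $\kappa/(\mu_bT_0)$. Lemma~\ref{le:data}(b), with the single nonzero matrix $\Theta_b=\mathbf u\mathbf u^*/\mu_b$, bounds $|\mathbf u^*(P_b-\EE P_b)\mathbf u|$ by $\kappa(\sqrt{x/(\mu_bT_0)}+x/(\mu_bT_0))$. Take $x=c(m+\log(L/\delta))$. Apply a union bound over the bins and over $1/4$-nets of the unit spheres, which have at most $9^{2m}$ points and determine spectral norms within a factor $2$. By \eqref{eq:par} and \eqref{eq:bins},
\[
\mu_bT_0=4n_bmR\ge\kappa_1(m+\log(L/\delta))(1+\nu_b)^2/\kappa .
\]
So, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:good}
\|\Xi_b^j\|_2\le\rho_b/4\quad\text{and}\quad\|P_b-\EE P_b\|_2\le\rho_b/4\qquad\text{for all }b,j.
\end{equation}
Since $L\ge\kappa_1\omega_c$, Lemma~\ref{le:data}(c) gives $\|\EE P_b-\Phi(\nu_b)\|_2\le\rho_b/4$, and also $L^{-2}\le\rho_b/2$. On \eqref{eq:good} and the event of Lemma~\ref{le:data}(d), all $Y_b^\circ$ and $\hat Y_b$ are therefore admissible. Then $\hat f$ is defined near every point of $\mathcal K$, and Lemma~\ref{le:reg}(a) gives
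\[
\sup_{\mathcal T}|Z(\theta;\hat Y)-Z(\theta;Y^\circ)|\le\kappa\omega_c/L^2 .
\]

\emph{Step 2: errors in the frequency response.}
Condition on values of $(P_b)$ that satisfy the second bound in \eqref{eq:good}. This does not change the law of $(\Xi^1,\Xi^2)$. Let $\Pi_b$ be the Frobenius projection onto the spectral-norm ball of radius $\rho_b$. It is $1$-Lipschitz and commutes with multiplication by $e^{\ii\vartheta}$. Let $\tilde Y_b$ be $Y_b^\circ$ with $\Xi_b^j$ replaced by $\Pi_b\Xi_b^j$. This triple is always admissible, and it equals $Y_b^\circ$ on \eqref{eq:good}. Put
\[
X(\theta)=Z(\theta;\tilde Y)-Z(\theta;Y').
\]

We claim that $\EE X(\theta)=0$. Multiply $\Pi_b\Xi_b^1$ by $\zeta_1\in\mathbb C$ and $\Pi_b\Xi_b^2$ by $\zeta_2\in\mathbb C$. By \eqref{eq:half} and \eqref{eq:prod}, the directional derivative of $J_{\nu_b}$ is holomorphic in $\zeta_1$ and antiholomorphic in $\zeta_2$ for $|\zeta_1|,|\zeta_2|<2$. Its average over $|\zeta_1|=|\zeta_2|=1$ is thus its value at $\zeta_1=\zeta_2=0$. By Lemma~\ref{le:data}(a), these rotations preserve the joint law of the two errors. Taking expectations and real parts proves the claim.

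By Lemma~\ref{le:reg}(a) and Cauchy--Schwarz, $X(\theta)-X(\theta')$ is a Lipschitz function of $(\sqrt{\mu_b}\,\Xi_b^j)_{b,j}$ with constant at most
\[
\kappa|\theta-\theta'|\Bigl(\sum_b\frac{\mu_b}{(1+\nu_b)^2}\Bigr)^{1/2}\le\kappa|\theta-\theta'| .
\]
By \eqref{eq:gc} and Lemma~\ref{le:data}(a), Lemma~\ref{le:chain} applies to $X$.

\emph{Step 3: errors in the noise spectrum.}
The function $\psi_{\nu_b}(\theta;G(\ii\nu_b),G(\ii\nu_b),P)$ is affine in $P$. Write its linear part as $\tr[\Theta_b(\theta)P]$ with $\Theta_b(\theta)$ Hermitian. Lemma~\ref{le:reg}(a) gives
\[
\|\Theta_b(\theta)-\Theta_b(\theta')\|_\Fr\le\frac{\kappa|\theta-\theta'|}{1+\nu_b},\qquad
\|\Theta_b(\theta)\|_\Fr\le\frac{\kappa}{1+\nu_b}.
\]
By Lemma~\ref{le:data}(b) and \eqref{eq:bins}, Lemma~\ref{le:chain} applies to $Z(\theta;Y')-Z(\theta;Y'')$. By Lemma~\ref{le:data}(c),
\[
\Bigl|Z(\theta;Y'')-\sum_b\mu_b\phi(\nu_b)\Bigr|\le\kappa\sqrt p\,\omega_c/L^2 .
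\]

\emph{Step 4: conclusion.}
We have excluded four events, each of probability at most $\delta/4$. Outside them, Steps 1--3 and Lemma~\ref{le:quad} give
\[
\sup_{K\in\mathcal K}\|\nabla\hat f(K)-\nabla f(K)\|_\Fr
\le\kappa\Bigl(\sqrt{\frac{x_0}{T_0}}+\frac{x_0}{T_0}+\frac{\sqrt p}{\omega_c}\Bigr)
\le\frac{\kappa\epsilon}{\sqrt{\kappa_1}}\le\epsilon .
\]
The duration is $T=(4m(R+1)+mR+3)L\le12T_0$. For the smallest parameters, $L=\kappa_1(\kappa_1\sqrt p/\epsilon+\tau\ell)$ and $\log(L/\delta)\le\gamma^{O(1)}\ell$. Hence
\[
T\le\gamma^{O(1)}\Bigl(\frac{mp+\log(1/\delta)}{\epsilon^2}+\Bigl(\frac{\sqrt p}\epsilon+\tau\ell\Bigr)(m+\ell)\Bigr).
\]
Finally, $m\sqrt p/\epsilon\le mp/\epsilon^2$ and $\ell\sqrt p/\epsilon\le p/\epsilon^2+\ell^2$, which gives \eqref{eq:T}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stat}}\label{ap:stat}
This is the usual inexact descent argument; compare \cite{TS}. Suppose that $K^i\in\Omega\cap\mathcal S$ and $f(K^i)\le f(K^0)$, so that $K^i\in\mathcal K$. Put $s_i=\|K^{i+1}-K^i\|_\Fr/\eta$. Then $s_i\le\|\nabla\hat f(K^i)\|_\Fr\le\kappa\sqrt p$, so the step has length at most $1/(2\gamma)$. By Lemma~\ref{le:reg}(c), the whole segment from $K^i$ to $K^{i+1}$ is stabilizing, and the Hessian is bounded by $\kappa$ on it. The projection satisfies $\langle\nabla\hat f(K^i),K^{i+1}-K^i\rangle\le-\eta s_i^2$. Since $\kappa\eta\le1/2$,
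\[
f(K^{i+1})\le f(K^i)-\eta s_i^2+\eta\epsilon s_i+\eta s_i^2/4 .
\]
If $s_i>2\epsilon$, the cost falls by at least $\eta\epsilon^2$ and the induction continues. As $f\ge0$, this happens at most $f(K^0)/(\eta\epsilon^2)$ times. If $s_i\le2\epsilon$, then $K^i$ is $3\epsilon$-stationary, by \eqref{eq:main} and nonexpansiveness of the projection. \qed

\subsection{Proofs of the lower bounds}\label{ap:low}
In all examples $x(0)=0$, $y^\star=0$, $u_0=0$ and $V=Q_1=Q_2=I$, so $r_{\rm free}=0$. We use two facts about the Kullback--Leibler divergence $\mathrm{KL}$ \cite[Chapter~2]{Tsy}. If two laws can be told apart with error at most $\delta\le1/8$ under each, then
\begin{equation}\label{eq:bh}
\mathrm{KL}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta .
\end{equation}
If $N$ laws can be told apart in this way, Fano's inequality shows that some pair has $\mathrm{KL}\ge(1-\delta)\log N-\log2$.

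\begin{lemma}\label{le:kl}
Consider two plants $y=G_{\rm o}u+h_j*\xi_1+v$, $j=0,1$, with the same $G_{\rm o}$. Suppose that the filters $h_j$ have $H_\infty$ norm at most $\bar h$. For any experiment of duration $T$, the laws of the data satisfy
\[
\mathrm{KL}\le2\bar h^2\,T\int_0^T\|h_1-h_0\|_\Fr^2\,dt .
\]
\end{lemma}
\begin{proof}
For both plants the data are the same randomized function of the outputs under $u=0$. So it suffices to treat $u=0$. On a run of length $t$, the covariance operator of $y$ is $I+\mathcal H_j\mathcal H_j^*$, where $\mathcal H_j$ is convolution by $h_j$ on $L^2[0,t]$. These two operators differ by at most $2\bar h(t\int_0^t\|h_1-h_0\|_\Fr^2)^{1/2}$ in Hilbert--Schmidt norm. Finitely many orthonormal coordinates of $y$ have covariances $\Sigma_j\succeq I$. Their symmetrized divergence is
\[
\tfrac12\tr[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)]\le\tfrac12\|\Sigma_1-\Sigma_0\|_\Fr^2 .
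\]
Let the number of coordinates tend to infinity, and add over the independent runs.
\end{proof}

Put $\chi_k(s)=s^2+(1+k)s+1$. For $k\in[2,4]$ its roots lie in $[-5,-1/5]$. Hence, for $\tau,\gamma\ge10$,
\begin{equation}\label{eq:chi}
|\chi_k(s)|\ge c(1+|s|)^2\quad\text{on }\mathcal U .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:low}]
We may take $m=p$, because further inputs can be given zero columns in $B$ and zero rows in $K$.

\emph{The accuracy term.}
Let $A=-I$, $B=C=I$, $K^0=(3I\ \ I)$ and
\[
\Omega=\{(K_P\ \ I):K_P=K_P^\top,\ \|K_P-3I\|_\Fr\le1\}.
\]
For symmetric $P_\star$ with $\|P_\star-4I\|_\Fr\le1/5$, let $W=P_\star^2/2-2I$. Then $5I\preceq W\preceq7I$. In an eigenbasis of $K_P$ the loop splits into scalar loops with characteristic polynomials $\chi_k$, $k\in[2,4]$. By \eqref{eq:chi}, these problems lie in $\mathcal P(\tau)$.

For a scalar loop the Lyapunov equation gives
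\[
X_{12}=\frac12,\qquad X_{11}=\frac{1+W+k^2}{2(1+k)},\qquad X_{22}=X_{11}+\frac{1-k}2 .
\]
Adding $X_{11}+X_{22}$ over the loops, with $P=I+K_P$, yields
\[
f=\tfrac12\tr(P_\star^2P^{-1})+\tfrac12\tr P-p .
\]
Its gradient along symmetric directions is $\nabla=(I-P^{-1}P_\star^2P^{-1})/2$, which vanishes at $P_\star$. Its Hessian form is $\tr(P_\star^2P^{-1}EP^{-1}EP^{-1})$. On $\Omega$ this lies between $\frac{14}{125}\|E\|_\Fr^2$ and $\frac23\|E\|_\Fr^2$.

Write the projected gradient step from $P$ as $P-\eta S$. The projection inequality $\langle S-\nabla,P-\eta S-P_\star\rangle\ge0$ gives
\[
\tfrac{14}{125}\|P-P_\star\|_\Fr^2\le\langle\nabla,P-P_\star\rangle
\le\langle S,P-P_\star\rangle+\eta\langle\nabla,S\rangle
\le\tfrac53\|S\|_\Fr\|P-P_\star\|_\Fr .
\]
So every $\epsilon$-stationary gain has $\|P-P_\star\|_\Fr\le15\epsilon$.

Let $\epsilon\le1/620$. By a volume comparison, the ball of radius $124\epsilon$ about $4I$ contains at least $4^{p(p+1)/2}$ symmetric matrices $P_\star$ at mutual distance at least $31\epsilon$. An $\epsilon$-stationary gain identifies which of them is the true one. So does an $\epsilon$-accurate gradient at $K^0$, because the matrices $I/2-P_\star^2/32$ are more than $2\epsilon$ apart.

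The noise filter is $e^{-t}W^{1/2}$, and $W^{1/2}$ is a Lipschitz function of $P_\star$ in Frobenius norm, with an absolute constant. Lemma~\ref{le:kl} bounds every pairwise divergence by $cT\epsilon^2$. Fano's inequality and \eqref{eq:bh} now give
\begin{equation}\label{eq:low1}
T\ge c(p^2+\log(1/\delta))/\epsilon^2 .
\end{equation}

\emph{The settling term.}
For bounded $\tau$, \eqref{eq:low1} already gives $T\ge c\tau$. We may therefore take $\tau$ large, and $o(1)$ refers to $\tau\to\infty$. It suffices to treat $p=1$, since decoupled scalar loops with frozen gains can be appended. We construct two plants that differ only in the sign of a late echo of the noise.

Let $c_N(s)=\ii^N\mathsf T_N(-\ii s)$, where $\mathsf T_N$ is the Chebyshev polynomial. This is a real polynomial with leading coefficient $2^{N-1}$ and zeros in $\ii[-1,1]$. Write $s=\sinh(x+\ii\vartheta)$ with $x\ge0$. Then $c_N(s)=\frac12(e^{N(x+\ii\vartheta)}+(-1)^Ne^{-N(x+\ii\vartheta)})$, so $\sinh Nx\le|c_N(s)|\le e^{Nx}$. Since $\re s=\sinh x\cos\vartheta$ and $\im s=\cosh x\sin\vartheta$,
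\[
|c_N(s)|\ge N|\re s|\ \text{ for all }s,\qquad |c_N(s)|\le e^{2N|\re s|}\ \text{ if }|\im s|\le1/2 .
\]
For an absolute constant $\omega_0\in(0,1)$ chosen below, put $N=\lfloor\omega_0\tau\rfloor$ and $\beta(s)=1/c_N(s/\omega_0+2/N)$. The two bounds above and the location of the zeros give
\begin{equation}\label{eq:beta}
\begin{aligned}
|\beta(s)|&\le1&&\text{if }\re s\ge-1/\tau,\\
|\beta(\ii\omega)|&\ge e^{-4}&&\text{if }|\omega|\le\omega_0/2,\\
|\beta(s)|&\le2^{1-N}(3\omega_0/|s|)^N&&\text{if }|s|\ge3\omega_0 .
\end{aligned}
\end{equation}
Invert the Laplace transform along $|s|=3\omega_0$. This bounds the impulse responses of $\beta$ and $\beta^2$ by $6\cdot2^{-N}e^{3\omega_0t}$, hence by $ce^{-N/3}$ on $[0,\tau/10]$. By \eqref{eq:beta}, $\beta(\ii\omega)$ and $\beta(\ii\omega)^2$ are bounded in $L^2(\mathbb R)$. Both therefore tend weakly to zero in $L^2(\mathbb R)$.

For a small absolute constant $\alpha>0$, consider the plants
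\[
y=\frac{(1+\alpha\beta)u+\sqrt6\,(1\pm\alpha\beta)\xi_1}{s+1}+v,
\]
with $\Omega=\{(k\ \ 1):2\le k\le4\}$ and $K^0=(3\ \ 1)$. A minimal realization of the row $(1+\alpha\beta,\,1,\,\beta)/(s+1)$ puts both in the form \eqref{eq:plant}, with common $A,B,C$ and with $A$ Hurwitz. Let $\tilde\chi_k=\chi_k+\alpha(ks+1)\beta$. Then
\[
\det(sI-\bar A_K)=\frac{\det(sI-A)\,\tilde\chi_k}{s+1},\qquad
G_K=-\frac{(s+1)(1+\alpha\beta)}{\tilde\chi_k},\qquad
H=\frac{s+1}{\tilde\chi_3}\bigl(-\sqrt6(1\pm\alpha\beta),\ s+1\bigr).
\]
Since $|\beta|\le1$ on $\mathcal U$, the bound \eqref{eq:chi} also holds for $\tilde\chi_k$ when $\alpha$ is small. So both problems lie in $\mathcal P(\tau)$. Their costs are
\[
f_\pm(k)=\frac1{2\pi}\int\frac{6(1+\omega^2)|1\pm\alpha\beta|^2+(1+k^2\omega^2)|1+\alpha\beta|^2+1+\omega^2}{|\tilde\chi_k|^2}\,d\omega ,
\]
with all transfer functions evaluated at $\ii\omega$.

Uniformly in $k$ and $\tau$, $f_\pm'(k)=\frac12-8/(1+k)^2+O(\alpha)$. This is negative near $k=2$ and positive near $k=4$. For small $\epsilon$, the projection is therefore inactive at every $\epsilon$-stationary point, and such a point satisfies $|f'_\pm(k)|\le\epsilon$.

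Next,
\[
f_+-f_-=\frac{12\alpha}\pi\int\frac{(1+\omega^2)\re\beta}{|\tilde\chi_k|^2}\,d\omega .
\]
Put $T_k=(ks+1)/\chi_k$. Then $|\tilde\chi_k|^{-2}=|\chi_k|^{-2}(1-2\alpha\re(T_k\beta)+O(\alpha^2))$, and the $k$-derivative of the remainder is also $O(\alpha^2)$. Define
\[
\varphi_0=(1+\omega^2)\,\partial_k|\chi_k|^{-2},\qquad
\varphi_1=(1+\omega^2)\,\partial_k\bigl(T_k|\chi_k|^{-2}\bigr).
\]
Using $2\re\beta\,\re(\varphi_1\beta)=\re(\varphi_1\beta^2)+|\beta|^2\re\varphi_1$, we obtain
\[
f_+'-f_-'=\frac{12\alpha}\pi\int\bigl(\varphi_0\re\beta-\alpha\re(\varphi_1\beta^2)-\alpha|\beta|^2\re\varphi_1\bigr)d\omega+O(\alpha^3).
\]
As $k$ varies, $\varphi_0$ and $\varphi_1$ range over compact subsets of $L^2(\mathbb R)$. By weak convergence, the first two terms integrate to $o(1)$, uniformly in $k$.

For the third term, a direct expansion gives $|\chi_k|^{-2}\re T_k=1+(1-3k-k^2)\omega^2+O(\omega^4)$. Hence $\re\varphi_1=-(2k+3)\omega^2+O(\omega^4)$. Choose $\omega_0$ so that $\re\varphi_1\le-\omega^2$ for $|\omega|\le3\omega_0$ and $k\in[2,4]$. By \eqref{eq:beta},
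\[
-\int|\beta|^2\re\varphi_1\,d\omega\ge e^{-8}\omega_0^3/12-o(1).
\]
Now fix $\alpha$ small and then take $\tau$ large. We get $f_+'-f_-'\ge c_3$ on $[2,4]$, for an absolute constant $c_3>0$.

If $2\epsilon<c_3$, either task in the theorem distinguishes the two plants. But for $T\le\tau/10$, Lemma~\ref{le:kl} gives $\mathrm{KL}\le c\tau^2e^{-2N/3}=o(1)$, which contradicts \eqref{eq:bh}. Hence $T>\tau/10$. Together with \eqref{eq:low1}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:id}]
With the same scalar $\Omega$ and $K^0$, consider
\[
y=\frac1{s+1}\Bigl(u+\sqrt6\Bigl(1+\frac{j\epsilon}{\tau s+2}\Bigr)\xi_1\Bigr)+v,\qquad j=0,1 .
\]
Both problems lie in $\mathcal P(\tau)$, by \eqref{eq:chi} and because $|\tau s+2|\ge1$ on $\mathcal U$. Their values $\Phi(0)=1+6(1+j\epsilon/2)^2$ differ by more than $2\epsilon$. Their noise filters differ by at most $3\epsilon^2/(2\tau)$ in squared $L^2$ norm. Lemma~\ref{le:kl} and \eqref{eq:bh} give the claim.
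\end{proof}

\end{document}
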